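\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}

\title{Riemannian SGD on Piecewise Smooth Costs:\\ The Sharp Step Size Exponent Without a Sard Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the convergence theorem of Palmer, Chi, Aguiar and Bi for Riemannian stochastic gradient descent from $C^3$ costs to nonsmooth costs assembled from finitely many pieces with Lipschitz gradients. We assume no convexity, no definability and no Sard condition. Suppose that the iterates stay in a compact set, the stochastic gradients have bounded $q$-th moments for some $q>1$, and the step sizes are $(t+1)^{-a}$. We prove that if $q/(2q-1)<a\le1$, then almost surely the cost converges and every cluster point is critical. We show that, for one fixed cost, both conclusions can fail for every $a\le q/(2q-1)$. The threshold is thus $2/3$ under finite variance, and bounded gradients permit every $a\in(1/2,1]$. In its general form, our theorem places this extra restriction only on steps taken near a kink, and it contains the smooth theorem as a special case.
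\end{abstract}

\section{Introduction}

Riemannian stochastic gradient descent (SGD) minimizes a cost $C$ on a manifold by taking noisy tangent steps and retracting them to the manifold. \citet{bonnabel} proved almost sure convergence for bounded stochastic gradients. In order to train their Goodness-of-Fit Autoencoder, \citet[Theorem 6]{palmer} replaced boundedness by a second moment bound. Their theorem says that if $C$ is $C^3$, the iterates $w_t$ stay in a compact set, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, then $C(w_t)$ converges and $\nabla C(w_t)\to0$ almost surely. Other results for smooth problems need only a Lipschitz gradient \citep{bt}, allow varying batch sizes \citep{wu}, or trade moments of the noise against summability of the steps \citep{mert,nguyen}.

Rectified linear units, order statistics, and minima over projections all occur in that autoencoder, and all of them create kinks. For general nonsmooth costs, convergence of $C(w_t)$ and criticality of all cluster points are derived from a \emph{Sard condition}: the set of critical values must contain no interval \citep{ermoliev,ddkl,bp}. This holds for costs definable in an o-minimal structure; see \citet{aspman} for the Riemannian case. It also holds for continuous selections of finitely many $C^d$ functions, where $d$ is the number of parameters \citep{barbet}. But in high dimension it can fail even for $C^3$ functions \citep{whitney}. These results therefore do not contain the smooth theorem. They do not cover, for instance, a general $C^3$ risk plus a trimmed $\ell_1$ penalty, or the median of several $C^3$ risks.

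Less is known without a Sard condition. Weakly convex costs can be treated through their Moreau envelopes \citep{dd}, but they have no concave kinks. For more general costs, \citet{bprz} prove criticality of those cluster points near which the subgradient method spends a non-negligible fraction of its time, and \citet{rz} shows that the full conclusion can fail. To our knowledge, it was not known whether the full conclusion holds for piecewise smooth costs whose smoothness does not grow with $d$.

\textbf{Our Contributions:} We settle this question for pieces with Lipschitz gradients and polynomially decaying steps. All proofs are in the appendix.
\begin{itemize}
\item We show that a perturbation of size $\eta$ raises a piecewise smooth cost along its subgradient flow by at most $O(\eta^{1-\eps})$ per unit time, however degenerate the intersections of the pieces are (Sec.~\ref{sec:ascent}).
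\item We prove almost sure convergence of Riemannian SGD on piecewise smooth costs, under a moment bound of any order $q>1$ (Sec.~\ref{sec:conv}). The theorem of \citet{palmer} is the case of one piece and $q=2$.
\item We prove that the resulting step size exponent $q/(2q-1)$ is sharp, endpoint included (Sec.~\ref{sec:sharp}). We also show that no fixed finite smoothness of the pieces makes $\sum\gamma_t^2<\infty$ sufficient under finite variance.
\end{itemize}

\section{Preliminaries for Piecewise Smooth Optimization}

\textbf{Background.} Let $\M$ be a smooth $d$-dimensional Riemannian manifold without boundary. Let $R:\mathcal{TM}\to\M$ be a $C^2$ retraction, so that $R_w(0)=w$ and $dR_w(0)$ is the identity. We write $C^{k,1}$ for the functions whose $k$-th derivatives are locally Lipschitz. For a map $x$ on an interval, $[x]_\alpha=\sup_{s<t}|x(t)-x(s)|/(t-s)^\alpha$. For a real function $v$, $\osc v=\sup v-\inf v$.

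\textbf{Piecewise Smooth Costs.} We call $C:\M\to\R$ \emph{piecewise $C^{k,1}$} if there are a locally finite cover of $\M$ by closed sets $S_i$ and functions $f_i\in C^{k,1}(\M)$ such that $C=f_i$ on $S_i$. Fix such a representation, with $k\ge1$, and put
\[
D(w)=\conv\{\nabla f_i(w): w\in S_i\},\qquad \Sigma=\bigcup_{i\ne j}(S_i\cap S_j).
\]
A point $w$ is \emph{critical} if $0\in D(w)$. The closed set $\Sigma$ contains all the kinks. Such a cost is locally Lipschitz. If $C$ is a continuous selection of $f_1,\dots,f_m$, one may take $S_i$ to be the closure of the interior of $\{C=f_i\}$, and then $D$ is the Clarke subdifferential \citep[Chapter 4]{scholtes}. Allowing other covers accommodates automatic differentiation, which differentiates whichever branch it evaluates. The class is closed under sums, products, maxima and minima, hence also under order statistics.

\textbf{The Algorithm.} Let $z_0,z_1,\dots$ be i.i.d.\ copies of $\zeta$, independent of $w_0$, and let $H(z,w)\in\mathcal T_w\M$ be measurable. For deterministic step sizes $\gamma_t>0$ we study
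\begin{equation}\label{eq:sgd}
w_{t+1}=R_{w_t}(-\gamma_tH(z_t,w_t)),\qquad \E[H(\zeta,w)]\in D(w)\ \text{ for all } w.
\end{equation}
We write $\tau_t=\sum_{s<t}\gamma_s$ for the elapsed time, and $\bar\gamma_t=\sup_{s\ge t}\gamma_s$.

\section{Bounding Ascent: From Affine to Curved Pieces}\label{sec:ascent}

The smooth proof rests on a Taylor expansion whose error is $O(\gamma_t^2)$. At a kink the error is of order $\gamma_t$, and the iterates may cross a kink at every step. We need a bound on the total increase of the cost that does not depend on the number of crossings.

\subsection{Affine Pieces: Displacement and Ascent}

Let $F_1,\dots,F_m$ be affine functions on $\R^d$, and let $B\ge1$ and $\eta>0$. An \emph{$\eta$-path} consists of $B$-Lipschitz maps $x,y:I\to\R^d$ and $v:I\to\R$, on a compact interval $I$ of length at most $1$, such that
\begin{equation}\label{eq:path}
-\dot y(t)\in\conv\{\nabla F_i:\ |F_i(x(t))-v(t)|\le\eta\}\ \text{ for a.e. } t,\qquad [x-y]_{1/2}\le\sqrt\eta .
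\end{equation}
Here $x$ is the position, $y$ the accumulated drift, $x-y$ the noise, and $v$ the cost. The restriction of an $\eta$-path to a subinterval is an $\eta$-path. The first result says that a path cannot move far unless its cost changes.

\begin{proposition}\label{prop:move}
Let $\alpha\in(1/2,1)$. Every $\eta$-path satisfies $[x]_\alpha+[y]_\alpha\le c\,(\eta+\osc v)^{1-\alpha}$, where $c$ depends only on $m,d,B,\alpha$.
\end{proposition}

In the noiseless case $x=y$, a stronger estimate follows from the theorem on monotone curves of \citet{kkm}. The second result is the main estimate of this paper.

\begin{proposition}\label{prop:climb}
Let $\eps\in(0,1)$. Every $\eta$-path satisfies $v(t)-v(s)\le c\,\eta^{1-\eps}$ for all $s<t$, where $c$ depends only on $m,d,B,\eps$.
\end{proposition}

The constants do not depend on the functions $F_i$. This matters because the $F_i$ will be the linearizations of the $f_i$ at a moving point, and their gradients can be arbitrarily close to linearly dependent. Both proofs test \eqref{eq:path} against Lipschitz vector fields adapted to the pieces. We construct these by lifting along transversal projections, a method taken from the theory of Lipschitz stratifications \citep{mostowski,parusinski}.

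\subsection{Curved Pieces: A Bound over One Time Window}

Let $C$ be piecewise $C^{1,1}$, and let $\Omega$ be a closed Euclidean ball inside a coordinate chart. We identify points of $\Omega$, and tangent vectors at them, with their coordinates.

\begin{proposition}\label{prop:window}
Let $x_0,\dots,x_n\in\Omega$ satisfy $x_{j+1}=x_j-\gamma_jg_j+E_{j+1}-E_j$ with $g_j\in D(x_j)$, and let $T=\tau_n\le1$. Suppose that $\eta\in(0,1]$ and
\begin{equation}\label{eq:eta}
\gamma_j\le\eta,\qquad |E_l-E_j|\le\eta+\sqrt{\eta(\tau_l-\tau_j)}\qquad(0\le j<l\le n).
\end{equation}
Then, for every $\eps\in(0,1)$,
\begin{itemize}
\item[(a)] $C(x_l)-C(x_j)\le c\,\eta^{1-\eps}$ for all $j<l$;
\item[(b)] if $T\ge\eta$, then $|x_n-x_0|\le c\,\big(\eta+T^2+\osc_jC(x_j)\big)^{1/4}\,T^{3/4}$.
\end{itemize}
The constant $c$ depends only on $\eps$, $\Omega$, the metric and the pieces.
\end{proposition}

\section{Riemannian SGD for a Piecewise Smooth Cost}

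\subsection{Convergence Without a Sard Condition}\label{sec:conv}

Under a $q$-th moment bound, the number $\eta$ in \eqref{eq:eta} is on average at most of order $\bar\gamma^{1-1/q}$, up to a logarithm. Summing Proposition~\ref{prop:window}(a) over time windows leads to our main result.

\begin{theorem}\label{thm:main}
Let $C$ be piecewise $C^{1,1}$ and let $w_t$ follow \eqref{eq:sgd}. Let $K\subset\M$ be compact, let $q>1$, and suppose that
\[
\sup_{w\in K}\E\|H(\zeta,w)\|^q<\infty,\qquad \sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^{\min(q,2)}<\infty .
\]
Fix an open set $U\supset\Sigma$ and a number $0<b<1-1/q$. Then, almost surely on the event that all $w_t\in K$ and
\begin{equation}\label{eq:kink}
\sum_t\gamma_t\,\bar\gamma_t^{\,b}\,\mathbf 1\{w_t\in U\}<\infty,
\end{equation}
the sequence $C(w_t)$ converges and every cluster point of $(w_t)$ is critical.

In particular, if $\gamma_t=\gamma_0(t+1)^{-a}$ with $q/(2q-1)<a\le1$, the conclusion holds almost surely on the event that all $w_t\in K$.
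\end{theorem}

For a single piece we may take $U=\emptyset$, so that \eqref{eq:kink} is void. Criticality of all cluster points then means $\nabla C(w_t)\to0$. With $q=2$ this recovers Theorem 6 of \citet{palmer} for every step sequence that it allows. The new content is the case $\Sigma\ne\emptyset$. There, finite variance permits every $a\in(2/3,1]$. Bounded stochastic gradients, as in \citet{bonnabel}, permit every $a\in(1/2,1]$, which is the whole Robbins--Monro range of exponents.

\subsection{Sharpness of the Exponent}\label{sec:sharp}

Some restriction like \eqref{eq:kink} is unavoidable, and the one above gives the right exponent.

\begin{theorem}\label{thm:sharp}
For every integer $r\ge2$ there is a piecewise $C^{r-1,1}$ cost $C$ on a Euclidean space with the following property, where $D$ is the Clarke subdifferential and $R_w(u)=w+u$. Let $q>1$ and $\gamma_t=(t+1)^{-a}$, with
\begin{equation}\label{eq:range}
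0<a\le\frac{rq+r-2}{3rq-r-2q}.
\end{equation}
Then there are $\zeta$, $H$, $w_0$ as in \eqref{eq:sgd} and a compact set $K$ such that all $w_t\in K$ and $\sup_{w\in K}\E\|H(\zeta,w)\|^q<\infty$, and yet, with probability at least $1/2$, $C(w_t)$ does not converge and $(w_t)$ has a cluster point that is not critical.
\end{theorem}

For $r=2$ the bound in \eqref{eq:range} is $q/(2q-1)$, so the ranges in Theorems \ref{thm:main} and \ref{thm:sharp} are exactly complementary in $(0,1]$. For $q=2$ the bound is $(3r-2)/(5r-4)>3/5$. Hence the square summable steps $(t+1)^{-3/5}$ can fail under finite variance, with pieces of any prescribed finite smoothness.

The example combines the critical arc of \citet{whitney} with the principle of a flashing ratchet \citep{reimann}. Several sharp valleys run side by side. A rare large gradient lifts the iterate into a neighboring valley, and the drift then carries it to a place where it can be lifted again.

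\section{Conclusion}

We extended the almost sure convergence of Riemannian SGD to piecewise $C^{1,1}$ costs, with no hypothesis on their critical values, and found the exact step size exponent for every moment order $q>1$. As in the smooth theorem, confinement to a compact set is assumed and $H$ need only be measurable; the counterexample uses the latter freedom. For piecewise $C^{r-1,1}$ costs with $r\ge3$, our results place the threshold between the bound in \eqref{eq:range} and $q/(2q-1)$, and we have not determined it.

\appendix
\section{Proofs}

The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the fixed data of the statement being proved. We use the Young--Lo\`eve inequality \citep{young}: if $x,y$ are Lipschitz paths, $W$ is a Lipschitz vector field and $\alpha\in(1/2,1)$, then
\begin{equation}\label{eq:young}
\Big|\int_s^tW(x)\cdot\dot y-W(x(s))\cdot(y(t)-y(s))\Big|\le c_\alpha\Lip(W)\,[x]_\alpha[y]_\alpha(t-s)^{2\alpha},
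\end{equation}
where the seminorms are taken on $[s,t]$.

\subsection{A Lemma on Adapted Vector Fields.}

For an affine function $\ell$, let $\ell'$ denote its linear part. Given affine functions $\ell_1,\dots,\ell_m$ of $(x,v)\in\R^d\times\R$, we construct orthonormal coordinates $x_1,\dots,x_d$ and finite families $\A_k$ of affine functions of $(x_1,\dots,x_k,v)$.

Start with $V_d=\R^d$ and $\A_d=\{\ell_1,\dots,\ell_m\}$. Suppose $\A_k$ is defined on $V_k\times\R$, where $\dim V_k=k\ge1$. A bounded number of sufficiently thin equatorial bands cannot cover a sphere. So there is a unit vector $e_k\in V_k$ with $|e_k\cdot\nabla_x\ell|\gtrsim|\nabla_x\ell|$ for all $\ell\in\A_k$. Put $x_k=x\cdot e_k$ and $V_{k-1}=V_k\cap e_k^\perp$. Each $\ell\in\A_k$ with $\nabla_x\ell\ne0$ is a nonzero multiple of
\[
x_k-h(x_{<k},v),\qquad\text{where $h$ is affine and } |\nabla_xh|\lesssim1 .
\]
Let $\HH_k$ be the set of these $h$. Let $\A_{k-1}$ consist of the members of $\A_k$ that do not depend on $x$, together with all differences of two members of $\HH_k$. Finally put $\A=\A_0\cup\dots\cup\A_d$. The hidden constants depend only on $m,d$, and $|\A|\le N=N(m,d)$.

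\begin{lemma}\label{lem:field}
Let $(x^0,v^0),(u,\omega)\in\R^d\times\R$ and $L\ge0$ satisfy
\begin{equation}\label{eq:adm}
|\ell'(u,\omega)|\le L\,|\ell(x^0,v^0)|\qquad\text{for all }\ell\in\A .
\end{equation}
Then there is $W:\R^d\to\R^d$ with $W(x^0)=u$, $\Lip(W)\lesssim L$, and
\[
|\ell_i'(W(x),\omega)|\lesssim L\,|\ell_i(x,v^0)|\qquad(x\in\R^d,\ 1\le i\le m).
\]
The constants depend only on $m,d$.
\end{lemma}

\begin{proof}
We construct, by induction on $k$, an $O(L)$-Lipschitz map $W_k:\R^k\to\R^k$ with $W_k(x^0_{\le k})=u_{\le k}$ and $|\ell'(W_k(x),\omega)|\lesssim L|\ell(x,v^0)|$ for all $x$ and all $\ell\in\A_k$. For $k=0$ this is \eqref{eq:adm}.

Given $W_{k-1}$, abbreviate $h(p)=h(p,v^0)$ and $\psi_h(p)=h'(W_{k-1}(p),\omega)$ for $h\in\HH_k$ and $p\in\R^{k-1}$. Each $\psi_h$ is $O(L)$-Lipschitz. The induction hypothesis applied to $h-\tilde h\in\A_{k-1}$, and then \eqref{eq:adm}, give
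\[
|\psi_h(p)-\psi_{\tilde h}(p)|\lesssim L|h(p)-\tilde h(p)|,\qquad |u_k-\psi_h(x^0_{<k})|\le L|x^0_k-h(x^0_{<k})| .
\]
Since the $h$ have bounded slopes, it follows that
\begin{align*}
|\psi_h(p)-\psi_{\tilde h}(\tilde p)|&\lesssim L\big(|h(p)-\tilde h(\tilde p)|+|p-\tilde p|\big),\\
|u_k-\psi_h(p)|&\lesssim L\big(|x^0_k-h(p)|+|x^0_{<k}-p|\big).
\end{align*}
So the rules $\psi(p,h(p))=\psi_h(p)$ and $\psi(x^0_{\le k})=u_k$ consistently define an $O(L)$-Lipschitz function on a subset of $\R^k$. Extend it to $\R^k$ with the same Lipschitz constant, and put $W_k(x)=(W_{k-1}(x_{<k}),\psi(x))$. For $h\in\HH_k$,
\[
|\psi(x)-\psi_h(x_{<k})|=|\psi(x)-\psi(x_{<k},h(x_{<k}))|\lesssim L|x_k-h(x_{<k})| .
\]
This is the required inequality for the members of $\A_k$ that depend on $x$. For the others it is \eqref{eq:adm}. Take $W=W_d$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:move}.}

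Put $A=\eta+\osc v$. An increment of $x-y$ over time $\sigma$ is at most $\min(2B\sigma,\sqrt{A\sigma})\le2BA^{1-\alpha}\sigma^\alpha$. It therefore suffices to bound $[y]_\alpha$. Suppose there is a sequence of paths, each with its own $F_i$ and $\eta$, for which $[y]_\alpha=\Lambda A^{1-\alpha}$ and $\Lambda\to\infty$. We suppress the index of the sequence.

\emph{Rescaling.} Since $y$ is Lipschitz, $[y]_\alpha$ is attained by the endpoints of an interval $[s_0,s_0+\sigma]$. Let $\delta=\Lambda A^{1-\alpha}\sigma^\alpha$ be the size of this increment. From $\delta\le B\sigma$ we get $\sigma\ge A$ once $\Lambda\ge B$. For $t\in[0,1]$ and $p\in\R^d$ put
\[
\hat x(t)=\frac{x(s_0+\sigma t)-x(s_0)}\delta,\quad
\hat y(t)=\frac{y(s_0+\sigma t)-y(s_0)}\delta,\quad
\ell_i(p)=\frac{\sigma}{\delta^2}\big(F_i(x(s_0)+\delta p)-v(s_0)\big).
\]
Then $[\hat y]_\alpha=|\hat y(1)|=1$ and $[\hat x-\hat y]_\alpha\le2B/\Lambda$. Since $A\sigma/\delta^2=\Lambda^{-2}(A/\sigma)^{2\alpha-1}\le\Lambda^{-2}$, for a.e.\ $t$ the vector $-d\hat y/dt$ is a convex combination of those $\nabla\ell_i$ with $|\ell_i(\hat x(t))|\le\Lambda^{-2}$.

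Construct $\A$ from the $\ell_i$, which do not depend on $v$. Lemma~\ref{lem:field} with $\omega=0$ and \eqref{eq:young} show that, for $s<t$,
\begin{equation}\label{eq:test}
|\hat u\cdot(\hat y(t)-\hat y(s))|\lesssim L\big(\Lambda^{-2}+(t-s)^{2\alpha}\big)
\quad\text{if } |\ell'(\hat u)|\le L|\ell(\hat x(s))| \text{ for all }\ell\in\A .
\end{equation}

\emph{Passing to the limit.} Rotate each system so that $e_1,\dots,e_d$ is the standard basis. Along a subsequence, $\hat x$ and $\hat y$ converge uniformly to the same nonconstant path $Y$. We may also assume that each $\HH_k$ is indexed by a fixed finite set, and that each of its members either converges to an affine function or tends to $\pm\infty$ locally uniformly.

Call an index of $\HH_k$ with finite limit $h$ \emph{active at $p$} if $p_k=h(p_{<k})$. Let $\rho(p)>0$ be the minimum of $1$ and all the nonzero numbers $|p_k-h(p_{<k})|$, over all $k$ and all finite limits. Let $V(p)$ be the subspace defined by the equations $u_k=h'(u_{<k})$ for all $k$ and all active indices. We claim that
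\begin{equation}\label{eq:limit}
|u\cdot(Y(t)-Y(s))|\lesssim\frac{|u|}{\rho(Y(s))}\,(t-s)^{2\alpha}\qquad\text{for } s<t,\ u\in V(Y(s)).
\end{equation}
By \eqref{eq:test}, it suffices to find vectors $\hat u\to u$ that satisfy its condition at $\hat p=\hat x(s)$ with $\limsup L\lesssim|u|/\rho(Y(s))$. We choose $\hat u_k$ inductively, so that the condition holds for $\A_k$. It is trivial for constant functions, so only the functions $x_k-h$ need checking.

If no index of $\HH_k$ is active at $Y(s)$, take $\hat u_k=u_k$. Eventually every $h\in\HH_k$ satisfies $|\hat p_k-h(\hat p_{<k})|\ge\rho(Y(s))/2$, while $|\hat u_k-h'(\hat u_{<k})|\lesssim|u|+o(1)$.

Otherwise, let $h\in\HH_k$ minimize $|\hat p_k-h(\hat p_{<k})|$, and take $\hat u_k=h'(\hat u_{<k})$. The minimizing index is eventually an active one, so $\hat u_k\to u_k$. If $L$ is the constant already obtained for $\A_{k-1}$, then every $\tilde h\in\HH_k$ satisfies
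\[
|\hat u_k-\tilde h'(\hat u_{<k})|=|(h-\tilde h)'(\hat u_{<k})|\le L|(h-\tilde h)(\hat p_{<k})|\le2L|\hat p_k-\tilde h(\hat p_{<k})| .
\]
This proves \eqref{eq:limit}.

\emph{The contradiction.} Choose a point $p$ on the path $Y$ with the fewest active indices. In a small closed ball around $p$, the indices inactive at $p$ remain inactive with a uniform gap. By minimality, all points of the path in this ball have the same active indices as $p$. They therefore lie in $p+V(p)$, and on them $V(\cdot)=V(p)$ and $\rho$ is bounded below. Since $Y$ is continuous and nonconstant, there is an interval on which it stays in the ball and is nonconstant. On this interval, \eqref{eq:limit} with $u=Y(t)-Y(s)$ shows that $Y$ is H\"older with exponent $2\alpha>1$. So $Y$ is constant there, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:climb}.}

We may assume $\eta\le1$. Choose $\alpha\in(1/2,1)$ with $2N(2\alpha-1)<\eps$, and construct $\A$ from $\ell_i(x,v)=F_i(x)-v$. We color the times with few colors, and show that a large ascent needs many colors.

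\emph{The coloring.} For each $t$, choose $p(t)\in\R^{d+1}$ within distance $\eta$ of $(x(t),v(t))$, and at distance $\gtrsim\eta$ from the zero set of every nonconstant $\ell\in\A$. This is possible because $N$ sufficiently thin slabs cannot cover a ball. The points $p(t)$ lie in a set of diameter $O(1)$. So for each such $\ell$, the numbers $\log|\ell(p(t))|$ lie in an interval of length $O(\log(2/\eta))$.

Let $L\in(0,1)$ be fixed below. The \emph{color} of $t$ records, for every nonconstant $\ell\in\A$, the sign of $\ell(p(t))$ and the integer $\lfloor\log|\ell(p(t))|/\log(1+L)\rfloor$. The number $J$ of colors satisfies
\begin{equation}\label{eq:colors}
J\lesssim\big(L^{-1}\log(2/\eta)\big)^N .
\end{equation}

\emph{Two times of the same color.} Let $s<t$ have the same color, and let $A\ge\max(\eta,\osc_{[s,t]}v)$. Write $\Delta$ for increments over $[s,t]$. Condition \eqref{eq:adm} holds for $(x^0,v^0)=p(s)$ and $(u,\omega)=p(t)-p(s)$. Let $W$ be the field of Lemma~\ref{lem:field}. At any time in $[s,t]$, each index allowed in \eqref{eq:path} has $|F_i(x)-v^0|\le3A$, and hence $|\nabla F_i\cdot W(x)-\omega|\lesssim LA$. Taking convex combinations and integrating gives
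\[
\Big|\int_s^tW(x)\cdot\dot y+\omega\,\Delta t\Big|\lesssim LA\,\Delta t .
\]
By Proposition~\ref{prop:move}, the right side of \eqref{eq:young} is at most a constant times
\[
LA^{2-2\alpha}(\Delta t)^{2\alpha}\le L\eta^{1-2\alpha}A\,\Delta t .
\]
Also $|W(x(s))-u|\lesssim L\eta$ and $|\Delta y|\le B\Delta t$. Therefore
\[
|u\cdot\Delta y+\omega\,\Delta t|\lesssim L\eta^{1-2\alpha}A\,\Delta t .
\]
On the other hand, $(u,\omega)$ is within $2\eta$ of $(\Delta x,\Delta v)$, and by \eqref{eq:path},
\[
\Delta x\cdot\Delta y\ge-\tfrac14|\Delta x-\Delta y|^2\ge-\tfrac14\eta\,\Delta t .
\]
Dividing by $\Delta t$, we obtain $\Delta v\le c_0\eta+c_0L\eta^{1-2\alpha}A$, with $c_0\ge1$ independent of $L$. Now fix $L=\eta^{2\alpha-1}/(10c_0)$ and $A_0=10c_0\eta$. We have shown that
\begin{equation}\label{eq:same}
v(t)-v(s)\le A/5\quad\text{if $s<t$ have the same color and } A\ge\max(A_0,\osc_{[s,t]}v).
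\end{equation}

\emph{Counting.} Call $[s,t]$ an \emph{$A$-ascent} if $v(t)=v(s)+A$ and $v(s)\le v\le v(t)$ on $[s,t]$. By continuity, an interval over which $v$ increases by $A>0$ contains an $A$-ascent. An $A$-ascent $[s,t]$ contains two $(A/3)$-ascents. One runs from $s$ to the first visit to $v(s)+A/3$, and the other from the last visit to $v(s)+2A/3$ to $t$. If $A\ge A_0$, they have no color in common, by \eqref{eq:same}. By induction, an $A$-ascent with $A\ge3^nA_0$ contains at least $2^n$ colors, which forces $3^n\le J^2$. So every $A$-ascent has $A\le3J^2A_0$. By \eqref{eq:colors},
\[
A\lesssim\eta\,\big(\eta^{1-2\alpha}\log(2/\eta)\big)^{2N}\lesssim\eta^{1-\eps},
\]
as required. \qed

\subsection{Proof of Proposition \ref{prop:window}.}

For (a) it suffices to take $j=0$ and $l=n$. If $T<\eta$, then $|x_n-x_0|\lesssim\eta$, and (a) follows because $C$ is Lipschitz on $\Omega$. So assume $T\ge\eta$.

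\emph{Interpolation.} Put $X(t)=x_j$ and $g(t)=g_j$ on $[\tau_j,\tau_{j+1})$, and $X(T)=x_n$. By \eqref{eq:eta},
\[
\Big|X(t)-X(s)+\int_s^tg\Big|\lesssim\eta+\sqrt{\eta(t-s)} .
\]
Let $x$ be the piecewise linear interpolant of $X$ on a uniform partition of $[0,T]$ with mesh in $[\eta/2,\eta]$, and let $v=C(x)$. Then $x$ takes values in $\Omega$, $|x-X|\lesssim\eta$, and both $x$ and $v$ are $O(1)$-Lipschitz. Using the last display for $t-s\ge\eta$, and the Lipschitz bound otherwise, we get
\begin{equation}\label{eq:interp}
\Big|x(t)-x(s)+\int_s^tg\Big|\lesssim\sqrt{\eta(t-s)} .
\end{equation}

\emph{Linearization.} Let $I$ be an interval on which $x$ stays within $\delta$ of its initial point $p$. Equip $\R^d$ with the inner product given by the metric at $p$. These inner products are uniformly equivalent for $p\in\Omega$. For each of the finitely many $S_i$ that meet $\Omega$, let $F_i$ be the first order Taylor polynomial of $f_i$ at $p$. Its gradient in this inner product is $\nabla f_i(p)$.

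Write $g=\sum_i\theta_i\nabla f_i(X)$, with piecewise constant convex weights such that $\theta_i>0$ only if $X\in S_i$. Define $y$ by $\dot y=-\sum_i\theta_i\nabla F_i$. If $\theta_i>0$, then $f_i(X)=C(X)$, so $|F_i(x)-v|\lesssim\eta+\delta^2$. Moreover $|\dot y+g|\lesssim\eta+\delta$, so \eqref{eq:interp} gives $[x-y]_{1/2}^2\lesssim\eta+\delta^2$. Thus $(x,y,v)$ is an $O(\eta+\delta^2)$-path on $I$.

Taking $I=[0,T]$, $\delta=O(T)$ and $\alpha=3/4$ in Proposition~\ref{prop:move} proves (b).

\emph{Proof of (a).} Put $\beta=\eps/4$. Cut $[0,T]$ each time $x$ reaches distance $\sqrt\eta$ from its position at the previous cut. There are finitely many cuts, and on each resulting interval we have an $O(\eta)$-path. By Proposition~\ref{prop:climb}, $v$ rises by at most $A=O(\eta^{1-\beta})$ between any two times of such an interval.

Consider one of these intervals, other than the last, of length $\sigma$ and with a net increase of $v$. On it, $v$ is at most its initial value plus $A$, and at least its final value minus $A$. Hence $\osc v\le2A$. Proposition~\ref{prop:move} with $\alpha=1/2+\beta$ gives
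\[
\eta^{1/2}\lesssim\eta^{(1-\beta)(1/2-\beta)}\sigma^{1/2+\beta}\le\eta^{(1-3\beta)/2}\sigma^{1/2}.
\]
So $\sigma\gtrsim\eta^{3\beta}$. There are therefore $O(\eta^{-3\beta})$ intervals with a net increase, and $v(T)-v(0)\lesssim\eta^{1-4\beta}=\eta^{1-\eps}$. \qed

\subsection{Proof of Theorem \ref{thm:main}.}

Put $p=\min(q,2)$ and $\F_t=\sigma(w_0,z_0,\dots,z_{t-1})$. Let $\mathcal E$ be the event in the theorem.

\emph{Step 1: Coordinates.} Cover $K$ by the interiors of finitely many closed coordinate balls. Using cutoff functions, choose a smooth compactly supported map $\Phi:\M\to\R^n$ that is injective on $K$, and such that on each ball a block of its components gives the coordinates of that ball. We measure distances in $K$ by $|\Phi(w)-\Phi(\tilde w)|$. For $w\in K$ and all $u\in\mathcal T_w\M$,
\[
|\Phi(R_w(u))-\Phi(w)-d\Phi_w(u)|\lesssim\|u\|^p .
\]
This follows from Taylor's formula if $\|u\|\le1$, and from boundedness of $\Phi$ otherwise. When $w_t\in K$, let $g_t\in D(w_t)$ be the conditional mean of $H(z_t,w_t)$, and write
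\[
\Phi(w_{t+1})=\Phi(w_t)-\gamma_t\,d\Phi(g_t)+\xi_t+r_t,\qquad \xi_t=-\gamma_t\,d\Phi\big(H(z_t,w_t)-g_t\big).
\]
When $w_t\notin K$, set $\xi_t=r_t=0$. Then
\begin{equation}\label{eq:moments}
\E[\xi_t\mid\F_t]=0,\qquad \E[|\xi_t|^q\mid\F_t]\lesssim\gamma_t^q,\qquad \E[|\xi_t|^p+|r_t|\mid\F_t]\lesssim\gamma_t^p .
\end{equation}
Let $E_t=\sum_{s<t}(\xi_s+r_s)$.

\emph{Step 2: Windows.} Choose $\rho>0$ such that every subset of $K$ of diameter at most $\rho$ lies in one of the balls, and every point of $K$ within $2\rho$ of $\Sigma\cap K$ lies in $U$. By compactness, there is $\rho'\in(0,\rho]$ such that a subset of $K$ of diameter at most $\rho'$ that meets two of the $S_i$ lies within $\rho$ of $\Sigma\cap K$. (If $\Sigma\cap K=\emptyset$, no such subset meets two of them.)

Fix a small constant $h\le1/2$ and an index $t_0$ with $\bar\gamma_{t_0}\le h$. Let $t_{k+1}$ be the first index with $\tau_{t_{k+1}}-\tau_{t_k}\ge h$. \emph{Window $k$} consists of the indices $t_k,\dots,t_{k+1}$, and its duration lies in $[h,2h]$. Let $m_k$ be the largest value of $|E_t-E_s|$ within it. By the Burkholder--Davis--Gundy inequality and $p\le2$,
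\[
\E\max_{t_k\le t\le t_{k+1}}\Big|\sum_{t_k\le s<t}\xi_s\Big|^p\lesssim\sum_{t_k\le t<t_{k+1}}\gamma_t^p .
\]
Also $\sum_t\E|r_t|<\infty$. It follows that $\sum_km_k^2<\infty$ almost surely. On $\mathcal E$, the iterates of window $k$ have diameter at most $O(h)+m_k$. We take $h$ so small that this is at most $\rho'$ for all large $k$.

\emph{Step 3: The size of the noise.} Let $\eta_k$ be the least $\eta\ge\bar\gamma_{t_k}$ for which \eqref{eq:eta} holds in window $k$. Then $\eta_k\le\max(m_k,\bar\gamma_{t_k})\to0$. With $\lambda=\bar\gamma_{t_k}^{\,1-1/q}$, we claim that
\begin{equation}\label{eq:noise}
\E[\min(\eta_k,1)\mid\F_{t_k}]\lesssim\lambda\log(2/\lambda).
\end{equation}
Note that $\bar\gamma_{t_k}\le\lambda\le1$, and that in the window $\gamma_t^q\le\gamma_t\lambda^q$ and $\gamma_t^p\le\gamma_t\lambda$. Let $\tilde\xi_t$ be $\xi_t\mathbf 1\{|\xi_t|\le\lambda\}$ minus its conditional mean given $\F_t$. By \eqref{eq:moments},
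\[
|\tilde\xi_t|\le2\lambda,\qquad \E[|\tilde\xi_t|^2\mid\F_t]\lesssim\gamma_t\lambda,\qquad \E[|\xi_t-\tilde\xi_t|\mid\F_t]\lesssim\lambda^{1-q}\gamma_t^q\le\gamma_t\lambda .
\]
So the sum $Z$ of $|r_t|+|\xi_t-\tilde\xi_t|$ over the steps of the window has $\E[Z\mid\F_{t_k}]\lesssim\lambda$.

Let $M_t$ be the partial sums of $\tilde\xi_t$, and let $\lambda\le u\le1$. For each $l=2^ju\le2$ with $j\ge0$, consider the intervals $[il,(i+2)l]$, $i\in\mathbb Z$, that meet $[\tau_{t_k},\tau_{t_{k+1}}]$. There are $O(1/u)$ of these in total. The inequality of \citet{freedman} says that a real martingale started at zero, with increments bounded by $\beta$ and total conditional variance at most $V$, reaches absolute value $x$ with probability at most $2\exp(-x^2/(2V+2\beta x))$. Apply it to each coordinate of $M$, conditionally on $\F_{t_k}$, with $\beta=2\lambda$ and $V=O(\lambda l)$. Since $u\le l$, the probability that $M$ has an increment larger than $\sqrt{ul/2}$ between two indices whose times lie in a given interval is $O(e^{-cu/\lambda})$, for some constant $c>0$.

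Suppose this happens in none of the intervals. For $s<t$ in the window, use the least $l\ge\tau_t-\tau_s$ to get $|M_t-M_s|\le u+\sqrt{u(\tau_t-\tau_s)}$. Then $\eta_k\le u+Z$. Hence
\[
\E[\min(\eta_k,1)\mid\F_{t_k}]\lesssim u+\lambda+u^{-1}e^{-cu/\lambda}.
\]
Taking $u$ to be a large constant multiple of $\lambda\log(2/\lambda)$ proves \eqref{eq:noise}. If this $u$ exceeds $1$, then \eqref{eq:noise} is trivial.

\emph{Step 4: Windows away from the kinks.} Call window $k$ \emph{near} if $w_{t_k}\in K$ lies within $\rho$ of $\Sigma\cap K$. This event belongs to $\F_{t_k}$. Put $\Delta_k=C(w_{t_{k+1}})-C(w_{t_k})$. From now on we work on $\mathcal E$, with $k$ large.

If window $k$ is not near, its iterates meet only one $S_i$. Work in a coordinate ball containing them, and let $\delta$ be their largest displacement from $w_{t_k}$. With $g=\nabla f_i(w_{t_k})$, we have $\delta\le2h(|g|+O(\delta))+m_k$. For small $h$ this gives $\delta\lesssim h|g|+m_k$. The total displacement is $-(\tau_{t_{k+1}}-\tau_{t_k})g+O(h\delta+m_k)$. Taylor's formula yields
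\[
\Delta_k\le-h\|g\|^2+O\big(|g|(h\delta+m_k)+\delta^2\big)\le-h\|g\|^2+O\big(h^2\|g\|^2+m_k\|g\|+m_k^2\big),
\]
with constants independent of $h$. For small $h$, it follows that $\Delta_k\lesssim m_k^2/h$, which is summable.

\emph{Step 5: Windows near the kinks.} If window $k$ is near, then all iterates of window $k-1$ lie in $U$. They contribute at least $h\bar\gamma_{t_k}^{\,b}$ to \eqref{eq:kink}. Thus $\sum_{k\text{ near}}\bar\gamma_{t_k}^{\,b}<\infty$.

Choose $\eps>0$ with $(1-\eps)(1-1/q)>b$. By \eqref{eq:noise} and Jensen's inequality,
\[
\E[\min(\eta_k,1)^{1-\eps}\mid\F_{t_k}]\lesssim\bar\gamma_{t_k}^{\,b}.
\]
An adapted nonnegative series converges almost surely on the event that the series of its one-step conditional expectations converges. Hence $\sum_{k\text{ near}}\eta_k^{1-\eps}<\infty$ almost surely on $\mathcal E$. Proposition~\ref{prop:window}(a) gives $\Delta_k\lesssim\eta_k^{1-\eps}$.

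Together with Step 4, this shows that $\sum_k\max(\Delta_k,0)<\infty$. Since $C$ is bounded on $K$, the sequence $C(w_{t_k})$ converges. For $t$ in any late window, Proposition~\ref{prop:window}(a) also gives
\[
C(w_{t_{k+1}})-O(\eta_k^{1-\eps})\le C(w_t)\le C(w_{t_k})+O(\eta_k^{1-\eps}).
\]
So $C(w_t)$ converges.

\emph{Step 6: Cluster points.} Suppose that a cluster point $w^*$ has $0\notin D(w^*)$. Work in a coordinate ball with $w^*$ in its interior. Near $w^*$, only those $S_i$ that contain $w^*$ occur. By separation, there are a unit vector $\nu$ and $c>0$ such that $\nu\cdot g\ge c$ for all $g\in D(w)$ and all $w$ in a neighborhood of $w^*$.

Fix a small $T\in(0,h)$. Along a subsequence converging to $w^*$, follow the iterates for a further time $T+o(1)$. Over this stretch the oscillations of $E_t$ and $C(w_t)$ tend to zero, so \eqref{eq:eta} holds with $\eta=o(1)$. The iterates stay in the neighborhood, and so they move by at least $cT-o(1)$. Proposition~\ref{prop:window}(b) gives $cT\lesssim T^{5/4}$, which is false for small $T$.

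Finally, let $\gamma_t=\gamma_0(t+1)^{-a}$ with $q/(2q-1)<a\le1$. Choose $b\in(0,1-1/q)$ with $a(1+b)>1$. Then \eqref{eq:kink} holds with $U=\M$, and $\sum\gamma_t^p<\infty$ because $1+b<2-1/q\le p$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}.}

\emph{Step 1: The cost.} By the embedding theorem of \citet{assouad}, there are $n$, $c>0$ and $\Gamma:[0,1]\to\R^n$ with $\Gamma(0)=0$ and
\[
c|v-\tilde v|^{1/r}\le|\Gamma(v)-\Gamma(\tilde v)|\le|v-\tilde v|^{1/r}.
\]
The lower bound is the compatibility condition in Whitney's extension theorem \citep[Chapter VI]{stein} for the jet with value $v$ and zero derivatives at $\Gamma(v)$. So there is $g\in C^{r-1,1}(\R^n)$ with $g(\Gamma(v))=v$, whose derivatives of orders $1,\dots,r-1$ vanish on the curve.

Write $x=(x',x'')\in\R^n\times\R$. For $j\ge1$ let $\delta_j=2^{-j}$. For integers $0\le k\le\delta_j^{-r}$ put $v_{jk}=k\delta_j^r$ and $p_{jk}=(\Gamma(v_{jk}),\delta_j)$, and define
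\[
P_{jk}(x)=v_{jk}+\tfrac12\delta_j^{r-2}|x-p_{jk}|^2,\qquad
Q_{jk}=\{|x'-\Gamma(v_{jk})|\le2\delta_j,\ \delta_j/2\le x''\le3\delta_j\}.
\]
Let $\chi_{jk}$ be translated and rescaled copies of one smooth cutoff, equal to $1$ on $Q_{jk}$ and supported in $\{|x'-\Gamma(v_{jk})|<3\delta_j,\ \delta_j/4<x''<4\delta_j\}$. Choose an integer $M$ with $cM^{1/r}>6$. Divide the pairs $(j,k)$ into classes $i=1,\dots,4M$ according to $(j\bmod4,\ k\bmod M)$. Within a class the supports are disjoint. Define
\[
g_0(x)=\frac{|x'|^2}{|\Gamma(1)|^2},\qquad
g_i(x)=g(x')+\sum_{(j,k)\text{ in class }i}\chi_{jk}(x)\big(P_{jk}(x)-g(x')\big).
\]
The derivatives of order $l\le r$ of a summand are $O(\delta_j^{r-l})$, almost everywhere when $l=r$. So the series converges in $C^{r-1}$, its partial sums have uniformly bounded $r$-th derivatives, and $g_i\in C^{r-1,1}$. For $i\ge1$ we have $g_i=g$ on $\{x''=0\}$, and $g_i=P_{jk}$ on $Q_{jk}$ whenever $(j,k)$ is in class $i$.

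Let $\mathcal B$ be a closed ball centered at the origin that contains every $Q_{jk}$. Fix $0<\kappa\le|\Gamma(1)|^2/3$ such that $\kappa|g_i|$ and $\kappa|\nabla g_i|$ are at most $1/4$ on $\mathcal B$ for all $i$. For $w=(x,y,u)\in\R^{n+1}\times\R\times\R$, put
\[
C(w)=y+2\min_{0\le i\le4M}|y-\kappa g_i(x)| .
\]
This cost is piecewise $C^{r-1,1}$. Call the set $\{y=\kappa g_i(x)\}$ \emph{valley $i$}. At each of its points,
\begin{equation}\label{eq:sub}
(\lambda\kappa\nabla g_i(x),\,1-\lambda,\,0)\in D(w)\qquad\text{for }|\lambda|\le2 .
\end{equation}
Indeed, on a dense open set of $x$, each difference $g_i-g_{i'}$ is either nonzero or locally identically zero. Near the corresponding points of the valley, $C=y+2|y-\kappa g_i(x)|$, and \eqref{eq:sub} is immediate. It extends to the whole valley because the Clarke subdifferential has a closed graph.

\emph{Step 2: One step.} Suppose that $w$ is in valley $i$. Given a target valley $i'$, a step size $\gamma\le1$ and a probability $0<\pi\le\gamma/2$, put
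\[
x^+=x-\gamma\lambda\kappa\nabla g_i(x),\qquad
y^+=\begin{cases}\kappa g_{i'}(x^+)&\text{with probability }\pi,\\ \kappa g_i(x^+)&\text{otherwise.}\end{cases}
\]
In every use below, $x$ and $x^+$ lie in $\mathcal B$ for all $\lambda\in[1/2,3/2]$. Then $|\E y^+-y|/\gamma\le3/32+1/4<1/2$. By the intermediate value theorem, we can choose $\lambda\in[1/2,3/2]$ with $\lambda=1+(\E y^+-y)/\gamma$. For this choice, the mean step in $(x,y)$ is $-\gamma(\lambda\kappa\nabla g_i(x),1-\lambda)$, as \eqref{eq:sub} requires.

\emph{Step 3: The itinerary.} The process runs through laps $j=1,2,\dots$. Lap $j$ consists of the phases $(j,0),\dots,(j,\delta_j^{-r})$, followed by a descent phase. We start in phase $(1,0)$ at $x=p_{10}$.
\begin{itemize}
\item In phase $(j,k)$, the iterate is in the valley of the class of $(j,k)$, and $x\in Q_{jk}$. Each step multiplies $x-p_{jk}$ by $1-\gamma_t\lambda\kappa\delta_j^{r-2}\in[0,1]$, so $x$ remains in $Q_{jk}$. The phase is \emph{ready} once $|x-p_{jk}|\le\delta_j/2$. For the last $k$ we require $|x-p_{jk}|\le\delta_j^r/2$ instead.
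\item In the descent, the iterate is in valley $0$. Each step keeps $x''$ fixed and multiplies $x'$ by $1-2\gamma_t\lambda\kappa/|\Gamma(1)|^2\in[0,1]$. The phase is ready once $|x'|\le\delta_j^r$.
\end{itemize}
Throughout lap $j$ we take $\pi=\gamma_t\delta_j^{r-2}/2$. Until a phase is ready, we take $i'=i$. Afterwards $i'$ is the valley of the next phase, and the outcome of probability $\pi$, called a \emph{hop}, starts that phase.

The definitions ensure that $x$ lies in the required set $Q_{jk}$ when a phase starts. They also ensure that $|g_i-g_{i'}|\lesssim\delta_j^r$ at $x$ and $x^+$ whenever a phase is ready. Indeed, both values are then $v_{jk}+O(\delta_j^r)$ in phase $(j,k)$, and both are $O(\delta_j^r)$ in the descent.

\emph{Step 4: Timing and moments.} Each phase becomes ready within time $O(\delta_j^{2-r})$, except for the last two of a lap, which need time $O(j\delta_j^{2-r})$. Let $V$ be $\delta_j^{r-2}$ times the time that a phase spends ready. Conditionally on the earlier phases, $V$ exceeds $\sigma+1$ with probability at most $e^{-\sigma/2}$. So its conditional mean is at most $3$, and its conditional variance is bounded. By Chebyshev's inequality for martingale differences, the sum of these variables over lap $j$ exceeds $4(\delta_j^{-r}+2)$ with probability $O(\delta_j^r)$.

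By the Borel--Cantelli lemma, lap $j$ almost surely lasts $O(\delta_j^{2-2r})$ for all large $j$. Hence there is a deterministic $\Lambda$ such that, with probability at least $1/2$, every lap $j$ ends by time $\Lambda\delta_j^{2-2r}$. Call this event $\mathcal G$. We now modify the process by taking $i'=i$, and allowing no hop, whenever $\tau_t>\Lambda\delta_j^{2-2r}$ in lap $j$. This changes nothing on $\mathcal G$.

A step without a hop has length $O(\gamma_t)$. When a hop is allowed,
\[
\E\Big[\Big|\frac{(x^+,y^+)-(x,y)}{\gamma_t}\Big|^q\Big]\lesssim1+\gamma_t^{1-q}\delta_j^{rq+r-2},
\qquad
\gamma_t^{-1}\lesssim(1+\tau_t)^{a/(1-a)}\lesssim\delta_j^{-(2r-2)a/(1-a)} .
\]
The moment is therefore uniformly bounded if $(q-1)(2r-2)a/(1-a)\le rq+r-2$. This is exactly \eqref{eq:range}.

\emph{Step 5: The stochastic gradient.} The rule above depends on the history, which we now store in the unused coordinate $u$. Let the $z_t$ be uniform on $[0,1]$, and let the outcome of probability $\pi$ be $\{z_t<\pi\}$. The histories form a binary tree. Start with $u=0$, and at a node of depth $t$ put
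\[
u^+=u+\beta\,(\mathbf 1\{z_t<\pi\}-\pi),\qquad 0<\beta<2^{-t}\gamma_t .
\]
Choose $\beta$ node by node, in breadth-first order, so that all nodes receive different values of $u$. Each choice excludes only finitely many values of $\beta$. Then $w$ determines the node, including its depth $t$.

At these countably many points put $H(z,w)=(w-w^+)/\gamma_t$. Elsewhere put $H(z,w)=\nabla f_i(w)$ for the least $i$ with $w\in S_i$. This $H$ is measurable, and its mean lies in $D(w)$ by \eqref{eq:sub}. The iterates stay in a fixed compact set, on which the $q$-th moments of $H$ are bounded.

\emph{Step 6: Failure of convergence.} The iterates always lie in a valley, so $C(w_t)=y_t$. On $\mathcal G$ every lap is completed. Hence both $0$ and $\kappa$ are cluster values of $C(w_t)$.

Since $g(\Gamma(1))=1$ and $\nabla g(\Gamma(1))=0$, there is $\theta\in(0,1)$ with $g(\theta\Gamma(1))\ne\theta^2$. Because $\gamma_t\to0$, the descents produce a cluster point $w^*$ with $x=(\theta\Gamma(1),0)$ and $y=\kappa\theta^2$. This point lies in valley $0$ and in no other. So $D(w^*)$ consists exactly of the vectors in \eqref{eq:sub} with $i=0$. As $\nabla g_0(x)\ne0$, none of them is zero, and $w^*$ is not critical. \qed

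\end{document}
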